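\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Th}{\mathrm{TH}}

\begin{document}

\title[Generic Attacks on PSM with Public Information]{Generic Attacks on Communication-Optimal\\ PSM Protocols with Public Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bogdanov, Jones, Rosen, and Zadik, extending work of Abram et al., use the planted random subgraph conjecture to build $r$-party private simultaneous messages (PSM) protocols with public information in which each party sends $(1+\varepsilon)\log k$ bits. These protocols compute random Boolean functions on $[k]^r$, and exhaustive search breaks them in time $k^{O((\log k)^{1/(r-1)})}$. We give unconditional attacks on all perfectly correct protocols with an efficient evaluator and messages this short, for constant $r\ge2$ and $\varepsilon<1/r$.

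\smallskip

For almost all functions with $m\le\log k$ output bits, every $1\le j\le r-1$, and every constant $\delta>0$, total communication at most $(2r-j-\delta)\log k$ lets the evaluator recover a uniformly random input with probability $0.99$ in time $k^{O((\log k/m)^{1/j})}$. Thus no other construction or assumption avoids the running time above, and for $\Omega(\log k)$ output bits the attack takes polynomial time. The proof rests on a finite de Finetti theorem that permits $j$-wise interactions and in return needs only the $j$-th root of the usual number of variables.

\smallskip

We also give an explicit Boolean function for which security against polynomial time requires total communication $(2r-1)\log k-O(r)$. The restriction to almost all functions therefore cannot be removed.
\end{abstract}

\maketitle

\section{Introduction}

In a private simultaneous messages (PSM) protocol~\cite{FKN}, $r$ parties with shared randomness hold inputs $x_1,\dots,x_r\in[k]$. Each sends one message to an evaluator, who should learn $F(x_1,\dots,x_r)$ and nothing else. For a typical $F$, correctness alone requires $\log k$ bits from every party.

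Abram, Beimel, Ishai, Kushilevitz, and Narayanan~\cite{ABIKN} discovered that privacy can be almost free if the evaluator is computationally bounded and a setup phase may publish a long string. Their two-party protocol hides the table of $F$ inside a slightly larger random table, and each party sends the location of its input. Bogdanov, Jones, Rosen, and Zadik~\cite{BJRZ} extended the protocol to every constant number of parties, with messages of $(1+\varepsilon)\log k$ bits. They also proved low-degree hardness for the underlying planted random subgraph problem.

The protocol has three limitations. It is stated for random functions. Its output is a single bit. Finally, its security is only quasi-polynomial and deteriorates with the number of parties: a search for a subhypergraph on $O((\log k)^{1/(r-1)})$ vertices finds the planted structure in time
\begin{equation}\label{eq:search}
k^{O((\log k)^{1/(r-1)})}.
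\end{equation}
All three could be artifacts of planting in a random table. The public string might instead encode another planted problem (see~\cite{LQTZ} for a recent proposal based on tensors), or an obfuscated program with exponential security. This raises the question:
\begin{center}
\emph{can a different protocol do better with messages of the same length?}
\end{center}

We show that it cannot avoid the attack time~\eqref{eq:search}, cannot support $\Omega(\log k)$ output bits, and cannot support all Boolean functions. The attacks use the evaluator only as a black box. Precise statements are in Section~\ref{sec:results}.

\subsection{PSM with public information}

Throughout, $r\ge2$ is a constant and logarithms are in base two. We write $X=[k]^r$ for the set of inputs, $U=[n_1]\times\dots\times[n_r]$ for the set of message tuples, and $N=|U|$.

\begin{definition}
An \emph{embedding} of $F\colon X\to\{0,1\}^m$ in $G\colon U\to\{0,1\}^m$ is a tuple of maps $\phi_i\colon[k]\to[n_i]$ such that $G(\phi(x))=F(x)$ for all $x\in X$, where $\phi(x)=(\phi_1(x_1),\dots,\phi_r(x_r))$.

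A \emph{protocol} for $F$ consists of an evaluator $\mathsf{Dec}$ and a distribution over pairs $(I,\phi)$ such that $\phi$ is always an embedding of $F$ in $G=\mathsf{Dec}(I,\cdot)$. The string $I$ is public and party $i$ sends $\phi_i(x_i)$. The \emph{total communication} is $\log N$.

The protocol is \emph{$(s,\eta)$-secure} if there is a randomized map $\mathsf{Sim}$ such that, for every input $x$, no circuit of size $s$ distinguishes $(I,\phi(x))$ from $\mathsf{Sim}(F(x))$ with advantage more than $\eta$.
\end{definition}

The setup and the simulator may be inefficient and may depend on $F$. As usual, one simulator must serve all inputs, as does the one constructed in~\cite{BJRZ}. Private coins of the parties can be sampled during the setup.

An attacker obtains the table $G$ by calling the evaluator $N$ times, and our attacks use nothing else about $I$. Their guarantees hold for each pair $(G,\phi)$ separately. If correctness on all inputs fails with some probability over the setup, their success probability drops by at most that amount.

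\subsection{Earlier lower bounds}

Feige, Kilian, and Naor~\cite{FKN} initiated the study of lower bounds against unbounded evaluators. Applebaum, Holenstein, Mishra, and Shayevitz~\cite{AHMS} repaired their argument and proved that a random two-party function needs total communication $3\log k-O(\log\log k)$. They also treated imperfect protocols and certain functions with small circuits. This is the best two-party bound for Boolean functions that we know of. Stronger bounds hold when the number of parties grows~\cite{BHILM,BR,HW}. In the other direction, a recent preprint~\cite{QPSM} gives perfectly secure protocols for all functions with communication quasi-polynomial in the input length.

The arguments of~\cite{FKN,AHMS} compare two independent embeddings of $F$ in the same table. They do not give efficient attacks, since a computationally secure protocol may publish a table that contains a single embedding. Indeed, the protocol of~\cite{ABIKN} is conjectured to beat the $3\log k$ bound.

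We know of no earlier lower bound for computational PSM with public information and constantly many parties that improves on the leading term $r\log k$ forced by correctness. The closest result concerns secret sharing. Abram et al.~\cite{ABIKN} prove that threshold schemes with public information among $k$ parties need shares of $\Omega(\log\log k)$ bits. They relate that problem to graphs with both a large clique and a large independent set, and such graphs also appear in our Section~\ref{sec:explicit}.

\subsection{Correlation rounding}

Our main attack solves a linear program of Sherali--Adams type. Such programs are commonly analyzed by conditioning on some variables until the others are almost independent~\cite{BRS,RT,MR}, or equivalently by a finite de Finetti theorem~\cite{BH}. Over an alphabet of size $k^{O(1)}$ the method conditions on $O(\log k)$ variables and gives running time $k^{O(\log k)}$. There are strong barriers to improving it in general~\cite{AIM,JKR}.

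For $r\ge3$ this is too slow to match~\eqref{eq:search}. We give up independence, and approximate by distributions that have interactions among at most $j$ coordinates and are fairly dense in a product distribution. For this weaker goal, $O((\log k)^{1/j})$ variables suffice (Proposition~\ref{prop:definetti}).

\section{Our results}\label{sec:results}

A \emph{decoder} is a randomized map $A\colon U\to X$, given by its table of probabilities.

\begin{theorem}\label{thm:main}
Fix integers $1\le j<r$ and constants $\delta,\gamma\in(0,1)$. Let $k$ be sufficiently large and $1\le m\le\log k$. There is an algorithm with running time
\[
k^{O((\log k/m)^{1/j})}
\]
for which the following holds for all but a $2^{-\Omega(k)}$ fraction of functions $F\colon[k]^r\to\{0,1\}^m$. Given $F$ and any table $G$ with
\[
N\le k^{2r-j-\delta}
\]
entries, the algorithm outputs a decoder $A$ such that every embedding $\phi$ of $F$ in $G$ satisfies
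\[
\Pr_{x\sim X}[A(\phi(x))=x]\ge1-\gamma .
\]
The implied constants and the lower bound on $k$ depend only on $r,\delta,\gamma$.
\end{theorem}

The second theorem concerns one function. Let $k=2q$ and write the input of party $i$ as $(c_i,y_i)\in\{0,1\}\times\Z_q$. Define the Boolean function $F^\star$ by
\[
F^\star=1\quad\Longleftrightarrow\quad c_1=\dots=c_r=0\ \text{ or }\ y_1+\dots+y_r=0 .
\]
Let $X_0$ be the set of inputs with all $c_i=0$, and let $X_1$ be the set of inputs with all $c_i=1$ and $\sum_i y_i=0$. The function equals one on both sets.

\begin{theorem}\label{thm:explicit}
There is an algorithm with running time polynomial in $N$ and $k$ that, given $k=2q$ and a table $G$, outputs a set $A\subseteq U$ such that every embedding $\phi$ of $F^\star$ in $G$ satisfies
\[
\Pr_{x\sim X_1}[\phi(x)\in A]-\Pr_{x\sim X_0}[\phi(x)\in A]\ \ge\ 1-4\sqrt{N/q^{2r-1}} .
\]
\end{theorem}

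At the message length of~\cite{BJRZ} the theorems have the following consequences.

\begin{corollary}\label{cor:main}
Fix $r\ge2$ and $0<\varepsilon<1/r$. Consider protocols whose evaluator runs in time $k^{O(1)}$ and in which each party sends at most $(1+\varepsilon)\log k$ bits. Each of the following holds for some constant $C$ and all large $k$.
\begin{enumerate}
\item For all but a $2^{-\Omega(k)}$ fraction of Boolean functions, no such protocol is $(s,0.49)$-secure with $s=k^{C(\log k)^{1/(r-1)}}$.
\item For fixed $\alpha\in(0,1)$ and all but a $2^{-\Omega(k)}$ fraction of functions with $\lceil\alpha\log k\rceil$ output bits, no such protocol is $(k^C,0.49)$-secure.
\item For even $k$, no such protocol for $F^\star$ is $(k^C,0.49)$-secure. More generally, with an evaluator running in time $k^{O(1)}$, this level of security for $F^\star$ requires total communication $(2r-1)\log k-O(r)$.
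\end{enumerate}
\end{corollary}

These bounds compare with known results as follows.
\begin{enumerate}
\item \textbf{Time:} The bound in part (1) cannot be made polynomial if the hypergraph conjecture used in~\cite{BJRZ} holds. Their low-degree theorem suggests, without proving it, that exhaustive search is essentially the best attack on their protocol. If so, that protocol has the best possible security for its message length, up to the constant in the exponent.
\item \textbf{Communication:} For two parties, Theorem~\ref{thm:main} applies up to $(3-\delta)\log k$ bits. To first order, a quasi-polynomial evaluator thus already forces the communication that~\cite{AHMS} derive from an unbounded one.
\item \textbf{Worst-case functions:} Under a planted subgraph assumption, Abram et al.~\cite{ABIKN} handle all two-party Boolean functions with $(2+\varepsilon)\log k$ bits per party, against $(1+\varepsilon)\log k$ for most functions. Part (3) shows that a gap is necessary. Under their assumption the best constant for worst-case total communication lies between $3$ and $4$. We do not determine it.
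\end{enumerate}

\subsection{Our proof}

Suppose first that a table $G$ admits a distribution over embeddings under which the messages often leave the input ambiguous. Each embedding covers $k^r$ entries of $G$, so slightly more than $N/k^r$ samples cover almost all the entries that matter. If two samples send inputs $x$ and $x'$ to the same entry, then $F(x)=F(x')$. The samples therefore predict one part of the table of $F$ from the rest. An embedding can be written with $O(k\log k)$ bits, so we have compressed $F$ whenever $(N/k^r)\cdot k$ is much less than $k^r$. For random $F$ this is impossible.

To get an algorithm we replace distributions over embeddings by \emph{pseudo-embeddings}, which describe only the messages for $D$ random inputs of each party. They form a polytope of dimension $k^{O(D)}$. If no pseudo-embedding is ambiguous, then linear programming duality gives one decoder that works for all of them, and hence for the true embedding.

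It remains to compress $F$ using an ambiguous pseudo-embedding. We can no longer sample embeddings. Our de Finetti theorem lets us sample $k$ input--message pairs per party, together with weights indicating which of the $k^r$ combinations to trust. The weights factor over sets of $j$ parties, so a sample costs about $k^j$ bits. The condition $(N/k^r)\cdot k^j\ll k^r$ is the source of the exponent $2r-j$.

The proof of Theorem~\ref{thm:explicit} is separate and short. In a graph computed from $G$, the messages for $X_0$ form a clique and those for $X_1$ form an independent set. A point of the theta body of that graph tells them apart.

\section{Proof of Theorem~\ref{thm:main}}

Let $V_i=[k]\times[n_i]$ and $V=V_1\times\dots\times V_r$. We identify $v\in V$ with a pair $(x,u)\in X\times U$. Note that $|V|\le k^{3r}$. A distribution on $V_i$ is \emph{flat} if each of its two coordinates takes any given value with probability at most $1/k$. Its first coordinate is then uniform. Mixtures of flat distributions are flat, and flat distributions exist only if $n_i\ge k$.

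\begin{definition}
A \emph{pseudo-embedding of depth $D$} of $F$ in $G$ is a random array of entries $v_{i,s}\in V_i$, with rows $i\in[r]$ and columns $s\in[D]$, such that:
\begin{enumerate}
\item[(P1)] its law is invariant under permuting the entries of any one row;
\item[(P2)] each entry is flat conditioned on any value of all the other entries;
\item[(P3)] the first column $(x,u)$ always satisfies $G(u)=F(x)$.
\end{enumerate}
We write $\mu$ for the law of the array and $\mu_1$ for the law of its first column.
\end{definition}

The main step is to show that the messages in a pseudo-embedding nearly determine the input.

\begin{proposition}\label{prop:guess}
There is a depth $D=O((\log k/m)^{1/j})$ such that the following holds for all but a $2^{-\Omega(k)}$ fraction of $F$. Every pseudo-embedding of depth $D$ of $F$ in any table with $N\le k^{2r-j-\delta}$ entries satisfies
\[
\sum_{u\in U}\max_{x\in X}\mu_1(x,u)\ge1-\gamma .
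\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Except with probability $rk^22^{-k^{r-1}}$, no two inputs of the same party induce the same restriction of $F$. In that case all maps $\phi_i$ in any embedding are injective. Fix $F$ with this property and the one in Proposition~\ref{prop:guess}.

Conditions (P1)--(P3) are linear in $\mu$. They define a polytope $\mathcal P$ with $k^{O(D)}$ variables and constraints. An embedding $\phi$ gives a point of $\mathcal P$: choose independent uniform $x_{i,s}\in[k]$ and set $v_{i,s}=(x_{i,s},\phi_i(x_{i,s}))$. Injectivity gives (P2). If $\mathcal P$ is empty there is therefore nothing to prove. Otherwise, by the minimax theorem,
\[
\max_A\min_{\mu\in\mathcal P}\sum_{x,u}\mu_1(x,u)\Pr[A(u)=x]
=\min_{\mu\in\mathcal P}\sum_u\max_x\mu_1(x,u)\ge1-\gamma .
\]
Dualizing the inner minimum on the left gives a single linear program of size $k^{O(D)}$ for an optimal $A$. At the point of $\mathcal P$ defined by $\phi$, the sum on the left equals $\Pr_x[A(\phi(x))=x]$.
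\end{proof}

We derive Proposition~\ref{prop:guess} from two further propositions. A function $w\colon V\to(0,\infty)$ is \emph{$j$-local} if
\[
w(v)=\prod_{S\subseteq[r],\,|S|=j}f_S(v_S)
\]
for some positive functions $f_S$. A \emph{flat product} is a product of flat distributions on $V_1,\dots,V_r$. We write $\KL$ for relative entropy and $\log_+z=\max\{\log z,0\}$.

The first proposition is the de Finetti theorem. It does not involve $F$ or $G$.

\begin{proposition}\label{prop:definetti}
Let $L\ge1$ be an integer, $T\ge r$ a prime, and $\kappa=(\log|V|)/L$. For every array with $D=(L+1)T$ columns that satisfies \textup{(P1)} and \textup{(P2)}, there are distributions $\lambda$ and $\nu$ on pairs $(\sigma,v)$, with $\sigma$ in a finite set and $v\in V$, such that:
\begin{enumerate}
\item[(a)] the $v$-marginal of $\lambda$ is $\mu_1$;
\item[(b)] $\KL(\lambda\|\nu)\le3\kappa/T^j$;
\item[(c)] $\nu(v\mid\sigma)=\pi_\sigma(v)w_\sigma(v)$, where $\pi_\sigma$ is a flat product and $w_\sigma$ is $j$-local;
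\item[(d)] $\E_\lambda\log_+w_\sigma(v)\le2r\kappa+2$.
\end{enumerate}
\end{proposition}

The second proposition says that such mixtures, once their weights are truncated, cannot predict a random function. Put $R=\lceil k^{\delta/8}\rceil$, and for $y>0$ let
\[
\psi(y)=\begin{cases}\lceil y\rceil,&\text{if }y\le R^2,\\ 0,&\text{otherwise.}\end{cases}
\]
A measure $\omega$ on $V$ is \emph{simple} if it is a finite convex combination of measures $v\mapsto\pi(v)\psi(w(v))$, with $\pi$ a flat product and $w$ a $j$-local function, and if $\omega(v)\ge1/(2|V|)$ for all $v$. Its total mass need not be one. We write $\omega(x)$ and $\omega(u)$ for its marginals. Its conditional distributions define a stochastic matrix
\[
K_\omega(x,x')=\sum_u\omega(u\mid x)\,\omega(x'\mid u).
\]
A \emph{cut} is a set $Y=\{x\in X: x_i\in Y_i\}$ with $i\in[r]$ and $Y_i\subseteq[k]$. For a nonnegative matrix $K$ with row sums at most one, define the bias
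\[
B_F(K,Y)=k^{-r}\sum_{x\in Y}\sum_{x'\notin Y}K(x,x')\bigl(\one[F(x)=F(x')]-2^{-m}\bigr).
\]

\begin{proposition}\label{prop:bias}
All but a $2^{-\Omega(k)}$ fraction of $F$ satisfy
\[
B_F(K_\omega,Y)\le2k^{-\delta/10}
\]
simultaneously for all $U$ with $N\le k^{2r-j-\delta}$, all simple measures $\omega$, and all cuts $Y$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:definetti}}

We use the basic properties of information projections.

\begin{fact}[{\cite[Theorem 3.2]{CS}}]\label{fact:proj}
Let $\pi$ be a distribution with full support on a finite set. Let $\mathcal L$ be the set of distributions under which given functions $g_1,\dots,g_t$ have prescribed expectations, and assume that $\mathcal L$ is nonempty. The minimizer $P^*$ of $\KL(\cdot\|\pi)$ over $\mathcal L$ satisfies
\[
\KL(P\|\pi)=\KL(P\|P^*)+\KL(P^*\|\pi)\qquad\text{for all }P\in\mathcal L .
\]
Moreover, $P^*$ is a limit of distributions proportional to $\pi\cdot\exp(\sum_a\theta_ag_a)$ with real $\theta_a$.
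\end{fact}

\noindent\emph{Conditioning.}
The first step is ordinary correlation rounding on blocks of $T$ columns. For $0\le\ell\le L$ let
\[
h_\ell=\sum_{i=1}^rH(v_{i,D}\mid\text{the first $\ell T$ columns}).
\]
This sequence is nonincreasing and lies in $[0,\log|V|]$, so $h_\ell-h_{\ell+1}\le\kappa$ for some $\ell<L$. Let $\tau$ denote the first $\ell T$ columns and $W$ the next $T$ columns. Let $\mu_\tau$ be the law of $W$ given $\tau$, and let $\Pi_\tau$ be the product of its $rT$ marginals. These marginals are flat by (P2).

By (P1), the entropies of the entries of $W$ given $\tau$ sum to $Th_\ell$. Now expand $H(W\mid\tau)$ by the chain rule. In each term, exchange the current entry with the last entry of its row, and then enlarge the conditioning to all of the first $(\ell+1)T$ columns. This gives $H(W\mid\tau)\ge Th_{\ell+1}$. Hence
\begin{equation}\label{eq:block}
\E_\tau\KL(\mu_\tau\|\Pi_\tau)\le T\kappa .
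\end{equation}

\smallskip\noindent\emph{Choosing a set of constraints.}
Identify the columns of $W$ with the field $\mathbb F_T$, and its rows with $r$ distinct field elements. An \emph{edge} is a set of cells $\{(i,p(i)):i\in[r]\}$, where $p$ is a polynomial of degree at most $j$. This is the polynomial design of~\cite{NW}. Since $j<r$, there are $T^{j+1}$ edges, each cell lies in $T^j$ edges, and two distinct edges share at most $j$ cells.

For a set $E$ of edges, let $\mathcal L_\tau(E)$ be the set of distributions on the support of $\Pi_\tau$ that have the same marginal as $\mu_\tau$ on each edge in $E$. It contains $\mu_\tau$. Let $\mu^E_\tau$ minimize $\KL(\cdot\|\Pi_\tau)$ over this set, and put
\[
\Phi(E)=\E_\tau\KL(\mu^E_\tau\|\Pi_\tau),\qquad\eta=2\kappa/T^j .
\]
Choose $E$ to minimize $\Phi(E)-\eta|E|$. The empty set has value zero. By~\eqref{eq:block}, the set of all edges has value at most $T\kappa-2T\kappa<0$. So $E$ is nonempty, and minimality gives
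\begin{equation}\label{eq:minimal}
\Phi(E)-\Phi(E')\le\eta\,|E\setminus E'|\qquad\text{for all }E'\subseteq E .
\end{equation}

Fix $e\in E$. Write $W=(v,W')$, where $v\in V$ consists of the entries on $e$, and set $\sigma=(\tau,W')$. To sample from $\lambda$, draw $\tau$ from its law and then draw $W\sim\mu^E_\tau$. The marginal on $e$ is the same as in the original array, and by (P1) it is $\mu_1$. This proves (a).

\smallskip\noindent\emph{Removing one constraint.}
Since $\mu^E_\tau\in\mathcal L_\tau(E\setminus\{e\})$, Fact~\ref{fact:proj} and~\eqref{eq:minimal} give
\[
\E_\tau\KL\bigl(\mu^E_\tau\,\big\|\,\mu^{E\setminus\{e\}}_\tau\bigr)=\Phi(E)-\Phi(E\setminus\{e\})\le\eta .
\]
By the second part of Fact~\ref{fact:proj}, $\mu^{E\setminus\{e\}}_\tau$ is a limit of distributions of the form
\begin{equation}\label{eq:gibbs}
\nu_\tau(W)\ \propto\ \Pi_\tau(W)\prod_{e'\in E\setminus\{e\}}g_{\tau,e'}(W_{e'})
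\end{equation}
with positive functions $g_{\tau,e'}$. On a finite set, relative entropy is continuous in its second argument wherever it is finite. We can therefore choose the $\nu_\tau$ so that $\E_\tau\KL(\mu^E_\tau\|\nu_\tau)\le3\eta/2$. To sample from $\nu$, draw $\tau$ from its law and then draw $W\sim\nu_\tau$. This proves (b).

Once $\sigma$ is fixed, each factor $g_{\tau,e'}$ in~\eqref{eq:gibbs} depends on at most $j$ coordinates of $v$. This proves (c), with $\pi_\sigma$ the marginal of $\Pi_\tau$ on $e$.

\smallskip\noindent\emph{Bounding the density.}
Let $E_0$ consist of the edges in $E$ that are disjoint from $e$, so that $|E\setminus E_0|\le rT^j$. Draw $W'$ from its marginal under $\mu^E_\tau$, and independently draw $v$ from its marginal under $\Pi_\tau$. The resulting distribution belongs to $\mathcal L_\tau(E_0)$. Consequently, the relative entropy between the $W'$-marginals of $\mu^E_\tau$ and $\Pi_\tau$ is at least $\Phi(E_0)$ on average over $\tau$. The chain rule and~\eqref{eq:minimal} now give
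\[
\E_{\sigma\sim\lambda}\KL\bigl(\lambda(\cdot\mid\sigma)\,\|\,\pi_\sigma\bigr)\le\Phi(E)-\Phi(E_0)\le\eta rT^j=2r\kappa .
\]
Any two distributions satisfy $\E_P\log_+(Q/P)\le1$, because $\log_+z\le z$. It follows that $\E_P\log_+(P/Q)\le\KL(P\|Q)+1$. Therefore
\[
\E_\lambda\log_+w_\sigma(v)\le\E_\lambda\log_+\frac{\nu(v\mid\sigma)}{\lambda(v\mid\sigma)}+\E_\lambda\log_+\frac{\lambda(v\mid\sigma)}{\pi_\sigma(v)}\le1+(2r\kappa+1),
\]
which is (d). \qed

\subsection{Proof of Proposition~\ref{prop:bias}}

We approximate $K_\omega$ by a matrix from a small family that does not depend on $F$, and then take a union bound over the family.

\smallskip\noindent\emph{Sampling.}
A \emph{draw} from a simple measure $\omega$ is the following random measure on $V$. Choose a component $(\pi,w)$ according to the convex combination. For each $i\in[r]$, sample $k$ independent points from the $i$-th factor of $\pi$. Each index $t\in[k]^r$ selects one sample for each party, giving a point $v_t\in V$. Place mass $k^{-r}\psi(w(v_t))$ at $v_t$, adding the masses of coinciding points.

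A draw has expectation $\omega$. Let $\hat\omega$ be the average of
\[
M=\lceil k^{r-j-\delta/2}\rceil
\]
independent draws.

Fix $u\in U$ and let $Z$ be the mass that one draw gives to $X\times\{u\}$. If $c_i$ of the samples of party $i$ have message $u_i$, then $Z\le R^2k^{-r}\prod_ic_i$. Conditioned on the component and on any one point $v_t$, the counts $c_i$ are independent, and by flatness each has mean at most $2$. Expanding one factor of $Z^2$ as a sum over $t$ and bounding the other gives
\[
\E Z^2\le2^rR^2k^{-r}\,\E Z=2^rR^2k^{-r}\omega(u).
\]
Let $g\colon X\to[-1,1]$. The sum of $g$ against the restriction of a draw to $X\times\{u\}$ is at most $Z$ in absolute value. Using $\omega(u)\ge1/(2N)$, we obtain
\begin{equation}\label{eq:relative}
\E\Bigl|\sum_x\bigl(\hat\omega(x,u)-\omega(x,u)\bigr)g(x)\Bigr|\le\sqrt{\frac{\E Z^2}{M}}\le\xi\,\omega(u),
\end{equation}
where
\[
\xi=\sqrt{\frac{2^{r+1}R^2N}{Mk^r}}=O(k^{-\delta/8}).
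\]

We use the convention $0/0=0$ in the conditional distributions of $\hat\omega$. If $|\hat a|\le\hat b$ and $b>0$, then $|\hat a/\hat b-a/b|\le(|\hat a-a|+|\hat b-b|)/b$. Applying~\eqref{eq:relative} to $g$ and to the constant function one gives
\begin{equation}\label{eq:givenu}
\E\Bigl|\sum_x\bigl(\hat\omega(x\mid u)-\omega(x\mid u)\bigr)g(x)\Bigr|\le2\xi .
\end{equation}
Flatness is symmetric in inputs and messages, and $\omega(x)\ge1/(2k^r)\ge1/(2N)$. So the same argument shows, for every $x\in X$ and $h\colon U\to[-1,1]$, that
\begin{equation}\label{eq:givenx}
\E\Bigl|\sum_u\bigl(\hat\omega(u\mid x)-\omega(u\mid x)\bigr)h(u)\Bigr|\le2\xi .
\end{equation}

Take independent copies $\hat\omega_1,\hat\omega_2$ of $\hat\omega$ and set
\[
\hat K(x,x')=\sum_u\hat\omega_1(u\mid x)\,\hat\omega_2(x'\mid u).
\]
Its row sums are at most one. Fix $F$, $Y$, and $x$, and let
\[
g(x')=\one[x'\notin Y]\bigl(\one[F(x)=F(x')]-2^{-m}\bigr).
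\]
In the sum $\sum_{x'}\hat K(x,x')g(x')$, first replace $\hat\omega_2$ by $\omega$. By~\eqref{eq:givenu} and independence, the expected absolute change is at most $2\xi$. Then replace $\hat\omega_1$ by $\omega$. By~\eqref{eq:givenx} with $h(u)=\sum_{x'}\omega(x'\mid u)g(x')$, this costs another $2\xi$. Summing over $x\in Y$ shows that some outcome $\hat K$ satisfies
\begin{equation}\label{eq:approx}
B_F(K_\omega,Y)\le B_F(\hat K,Y)+4\xi .
\end{equation}

\smallskip\noindent\emph{Counting.}
We count the possible outcomes $\hat K$ over all $U$ and $\omega$. A draw is determined by $rk$ points of $[k]\times[k^{2r}]$ and by the array of values $\psi(w(v_t))$. Since $w$ is $j$-local,
\[
\log w(v_t)=\sum_{|S|=j}\theta_{S,t_S}
\]
for some $\theta\in\R^d$, where $d=\binom rjk^j$. The array is determined by the signs of the $J=R^2k^r$ affine functions
\[
\theta\mapsto\sum_{|S|=j}\theta_{S,t_S}-\log a,\qquad t\in[k]^r,\quad a\in[R^2].
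\]
An arrangement of $J$ hyperplanes in $\R^d$ has at most $\sum_{i\le d}2^i\binom Ji\le(2J+1)^d$ sign patterns. There are thus $\exp(O(k^j\log k))$ possible draws. As there are at most $r2^k$ cuts, the number of pairs $(\hat K,Y)$ is at most
\begin{equation}\label{eq:count}
r2^k\exp\bigl(O(Mk^j\log k)\bigr)=\exp\bigl(O(k^{r-\delta/2}\log k)\bigr).
\end{equation}

Fix one pair, choose $F$ at random, and condition on its values outside $Y$. Then $B_F(\hat K,Y)$ is a sum of at most $k^r$ independent terms of mean zero, each confined to an interval of length $k^{-r}$. Hoeffding's inequality gives
\[
\Pr_F\bigl[B_F(\hat K,Y)>k^{-\delta/10}\bigr]\le\exp(-2k^{r-\delta/5}).
\]
By~\eqref{eq:count}, with probability $1-2^{-\Omega(k)}$ no pair exceeds this threshold. For large $k$ we have $4\xi\le k^{-\delta/10}$, so~\eqref{eq:approx} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:guess}}

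Set
\[
a=\frac{\gamma}{8r},\qquad\beta=\frac{\delta a^3}{1000},\qquad L=\Bigl\lceil\frac{50r^2}{\beta\delta}\Bigr\rceil .
\]
Let $T$ be the least prime that is at least $\max\{r,(\log k/m)^{1/j}\}$, and let $D=(L+1)T$. By Bertrand's postulate, $D=O((\log k/m)^{1/j})$. Write $\kl(p\|p')$ for the relative entropy between two bits with means $p$ and $p'$. We use Pinsker's inequality and the fact that a bit has entropy at most one:
\begin{equation}\label{eq:binary}
\kl(p\|p')\ge2(p-p')^2,\qquad\kl(p\|p')\ge p\log(1/p')-1 .
\end{equation}

Let $F$ satisfy Proposition~\ref{prop:bias}, and suppose that some pseudo-embedding has
\begin{equation}\label{eq:ambiguous}
\sum_u\max_x\mu_1(x,u)<1-\gamma .
\end{equation}
Take $\lambda$ and $\nu$ from Proposition~\ref{prop:definetti}. Since $\kappa\le3r(\log k)/L$, for large $k$ we have
\[
\KL(\lambda\|\nu)\le\frac{9rm}{L}\le\beta m,\qquad
\E_\lambda\log_+w_\sigma(v)\le\frac{6r^2\log k}{L}+2\le\beta\log R .
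\]

\smallskip\noindent\emph{Passing to a simple measure.}
Let $\mathcal G$ be the event $w_\sigma(v)\le R$. Markov's inequality gives $\lambda(\mathcal G)\ge1-\beta\ge1/2$. Let $\lambda'$ and $\nu'$ be the laws of $v$ conditioned on $\mathcal G$ under $\lambda$ and $\nu$. Then
\begin{equation}\label{eq:dominated}
\lambda'\le\mu_1/(1-\beta)\qquad\text{pointwise.}
\end{equation}
By the chain rule and data processing,
\[
\kl\bigl(\lambda(\mathcal G)\|\nu(\mathcal G)\bigr)+\lambda(\mathcal G)\,\KL(\lambda'\|\nu')\le\beta m .
\]
Hence $\KL(\lambda'\|\nu')\le2\beta m$. By~\eqref{eq:binary} we also have $\nu(\mathcal G)\ge2^{-2\beta m-2}\ge k^{-2\beta}/4$. In particular $R\nu(\mathcal G)\to\infty$, uniformly in $m$.

Define
\[
\omega(v)=\frac12\sum_\sigma\nu(\sigma)\,\pi_\sigma(v)\,\psi(Rw_\sigma(v))+\frac1{2|V|}.
\]
This measure is simple. Its last term comes from the uniform distribution, which is a flat product because all $n_i\ge k$, and the function $w=1$. Pointwise $2\omega\ge R\nu(\mathcal G)\nu'$, and the total mass of $2\omega$ is at most $R\nu(\mathcal G)+2$. The normalization $\bar\omega$ of $\omega$ therefore satisfies $\bar\omega\ge(1-o(1))\nu'$. For large $k$,
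\begin{equation}\label{eq:close}
\KL(\lambda'\|\bar\omega)\le2.5\,\beta m .
\end{equation}

\smallskip\noindent\emph{Resampling the input.}
Consider two distributions on triples:
\[
P(x,u,x')=\lambda'(x)\lambda'(u\mid x)\lambda'(x'\mid u),\qquad
Q(x,u,x')=k^{-r}\omega(u\mid x)\omega(x'\mid u).
\]
Expand $\KL(P\|Q)$ into three terms by the chain rule. By (P2) the input is uniform under $\mu_1$, so~\eqref{eq:dominated} bounds the first term by $\log(1/(1-\beta))\le2\beta$. Each of the other two is at most $\KL(\lambda'\|\bar\omega)$. By~\eqref{eq:close},
\begin{equation}\label{eq:upper}
\KL(P\|Q)\le7\beta m .
\end{equation}

Under $P$ we always have $F(x)=G(u)=F(x')$, by (P3). On the other hand,~\eqref{eq:ambiguous} and~\eqref{eq:dominated} give
\[
P[x=x']\le\sum_u\max_x\lambda'(x,u)\le\frac{1-\gamma}{1-\beta}\le1-\frac\gamma2 .
\]
So $P[x_i\ne x_i']\ge\gamma/(2r)$ for some $i$. Averaging over a uniformly random subset $Y_i\subseteq[k]$ gives a cut $Y$ with
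\[
P[x\in Y,\ x'\notin Y]\ge a .
\]

Apply the following test to a triple. If $x\in Y$ and $x'\notin Y$, accept exactly when $F(x)=F(x')$. Otherwise accept with probability $2^{-m}$. Its acceptance probabilities $p$ under $P$ and $p'$ under $Q$ satisfy
\begin{align*}
p&\ge2^{-m}+a(1-2^{-m})\ge\max\{a,\ 2^{-m}+a/2\},\\
p'&=2^{-m}+B_F(K_\omega,Y)\le2^{-m}+2k^{-\delta/10}\le3\cdot2^{-\delta m/10}.
\end{align*}
Put $\Delta=\kl(p\|p')$. For large $k$, the two inequalities in~\eqref{eq:binary} give $\Delta\ge a^2/4$ and $\Delta\ge a\delta m/10-3$. Data processing and~\eqref{eq:upper} give $\Delta\le7\beta m$. Together,
\[
\frac{a\delta m}{10}\le\Delta+3\le\frac{13\Delta}{a^2}\le\frac{91\beta m}{a^2}=\frac{91}{1000}\,a\delta m ,
\]
a contradiction. \qed

\section{Proof of Theorem~\ref{thm:explicit}}\label{sec:explicit}

Define a graph $\Gamma$ on $U$ by joining distinct $u$ and $u'$ when $G$ equals one on the whole box $\{u_1,u_1'\}\times\dots\times\{u_r,u_r'\}$.

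\begin{proposition}\label{prop:clique}
For every embedding $\phi$ of $F^\star$ in $G$, the map $\phi$ is injective on each of $X_0$ and $X_1$. The set $\phi(X_0)$ is a clique of size $q^r$ in $\Gamma$, and $\phi(X_1)$ is an independent set of size $q^{r-1}$.
\end{proposition}

\begin{proof}
Let $y\ne y'$. Give all parties other than $i$ flag one and values that sum to $-y$. The output is one if party $i$ holds $(0,y)$ and zero if it holds $(0,y')$. Hence $\phi_i(0,y)\ne\phi_i(0,y')$. So $\phi(X_0)$ is a product of $r$ sets of size $q$, and $G$ equals one on it. It is therefore a clique.

Now let $x,x'\in X_1$ differ in coordinate $i$. Replacing $x_i$ by $x_i'$ in $x$ gives an input with all flags one and nonzero sum. Its image is a zero of $G$ in the box spanned by $\phi(x)$ and $\phi(x')$. Since $G(\phi(x))=1$, these two tuples are distinct, and they are not adjacent.
\end{proof}

We use the theta body of Gr\"otschel, Lov\'asz, and Schrijver.

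\begin{fact}[{\cite[Chapters 4 and 9]{GLS}}]\label{fact:theta}
For every graph $\Gamma$ on $U$ there is a compact convex set $\Th(\Gamma)\subseteq[0,1]^U$ that contains the indicator vector of every independent set, and whose points satisfy $\sum_{u\in C}p_u\le1$ for every clique $C$. The weak separation problem for $\Th(\Gamma)$ is solvable in polynomial time.
\end{fact}

Let $p^*$ maximize $\sum_u\ln p_u$ over $\Th(\Gamma)$. This choice comes from the entropy splitting of Csisz\'ar, K\"orner, Lov\'asz, Marton, and Simonyi~\cite{CKLMS}. The constant vector $1/N$ is feasible, so $p^*$ is positive. First-order optimality gives
\begin{equation}\label{eq:firstorder}
\sum_u p_u/p^*_u\le N\qquad\text{for all }p\in\Th(\Gamma).
\end{equation}
By Proposition~\ref{prop:clique}, every embedding therefore satisfies
\begin{equation}\label{eq:two}
\sum_{u\in\phi(X_0)}p^*_u\le1,\qquad\sum_{u\in\phi(X_1)}\frac1{p^*_u}\le N .
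\end{equation}

We can compute in polynomial time a vector $\hat p$ with $p^*_u/2\le\hat p_u\le2p^*_u$ for all $u$. Indeed, applying~\eqref{eq:firstorder} to unit vectors shows that $p^*_u\ge1/N$. We may thus restrict the maximization to points with all coordinates at least $1/(2N)$. This region contains a ball of inverse polynomial radius, and the concave objective has polynomial Lipschitz constant on it, so the ellipsoid method applies. If $p\in\Th(\Gamma)$ is within $0.1$ of optimal, then by~\eqref{eq:firstorder} the ratios $t_u=p_u/p^*_u$ satisfy
\[
\sum_u(t_u-1-\ln t_u)\le0.1 .
\]
Every summand is nonnegative, so $0.6<t_u<1.6$ for all $u$. This leaves room for the inverse polynomial rounding error of the ellipsoid method.

The algorithm outputs $A=\{u:\hat p_u>\theta\}$, where $\theta=1/\sqrt{qN}$. By~\eqref{eq:two}, at most $2/\theta$ points of $\phi(X_0)$ lie in $A$, and at most $2\theta N$ points of $\phi(X_1)$ lie outside $A$. The corresponding fractions are
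\[
\frac{2}{\theta q^r}=\frac{2\theta N}{q^{r-1}}=2\sqrt{N/q^{2r-1}},
\]
and the theorem follows. \qed

\section{Cryptographic consequences}

\subsection{Proof of Corollary~\ref{cor:main}}

Suppose that two input distributions induce output distributions at statistical distance at most $0.01$. In an $(s,0.49)$-secure protocol, the triangle inequality shows that circuits of size $s$ distinguish the two views $(I,\phi(x))$ with advantage at most $0.99$. We exceed this advantage in each case.

For parts (1) and (2), take the uniform distributions on inputs with $x_1$ odd and with $x_1$ even. Each of these two classes contains at least a third of $X$. There are at most $2^k$ subsets of $\{0,1\}^m$. By Hoeffding's inequality and a union bound over these subsets, both output distributions are within $0.005$ of uniform for all but a $2^{-\Omega(k^r)}$ fraction of $F$.

Apply Theorem~\ref{thm:main} with $j=r-1$, $\delta=1-r\varepsilon$, and $\gamma=10^{-3}$. Its hypothesis holds because $N\le k^{r+r\varepsilon}=k^{2r-j-\delta}$. The distinguisher computes $G$ from $I$, runs the decoder on the messages, and outputs the parity of the recovered $x_1$. It errs with probability at most $3\gamma$ on each class, so its advantage is at least $0.994$. Its running time is $k^{O((\log k)^{1/(r-1)})}$ when $m=1$, and $k^{O(1)}$ when $m=\lceil\alpha\log k\rceil$.

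For part (3), take the uniform distributions on $X_0$ and $X_1$. The output is one under both. If $N\le10^{-6}q^{2r-1}$, Theorem~\ref{thm:explicit} gives advantage at least $0.996$ in time $k^{O(1)}$. Security therefore requires
\[
\log N\ge(2r-1)(\log k-1)-20 .
\]
For large $k$ this exceeds $r(1+\varepsilon)\log k$, since $r(1+\varepsilon)<r+1\le2r-1$. \qed

\subsection{What remains open}

For $r\ge3$, we do not know whether the tradeoff in $j$ is real, that is, whether raising the total communication from $(r+1)\log k$ towards $(2r-1)\log k$ buys more security. We also do not know whether some Boolean function needs $(2r-o(1))\log k$ bits against polynomial time. For two parties this would match the worst-case protocol of~\cite{ABIKN}. Finally, our theorems do not cover protocols that err with constant probability on each input.

\begin{thebibliography}{CKL+90}

\bibitem[ABI+23]{ABIKN} D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz, and V. Narayanan. Cryptography from planted graphs: Security with logarithmic-size messages. In \emph{TCC}, 2023. Full version: IACR ePrint 2023/1929.

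\bibitem[AHMS20]{AHMS} B. Applebaum, T. Holenstein, M. Mishra, and O. Shayevitz. The communication complexity of private simultaneous messages, revisited. \emph{Journal of Cryptology}, 33(3):917--953, 2020.

\bibitem[AIM14]{AIM} S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In \emph{CCC}, 2014.

\bibitem[BH13]{BH} F. Brand\~ao and A. Harrow. Quantum de Finetti theorems under local measurements with applications. In \emph{STOC}, 2013.

\bibitem[BHI+20]{BHILM} M. Ball, J. Holmgren, Y. Ishai, T. Liu, and T. Malkin. On the complexity of decomposable randomized encodings, or: How friendly can a garbling-friendly PRF be? In \emph{ITCS}, 2020.

\bibitem[BJRZ24]{BJRZ} A. Bogdanov, C. Jones, A. Rosen, and I. Zadik. Low-degree security of the planted random subgraph problem. arXiv preprint, September 2024.

\bibitem[BR22]{BR} M. Ball and T. Randolph. A note on the complexity of private simultaneous messages with many parties. In \emph{ITC}, 2022.

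\bibitem[BRS11]{BRS} B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem[CKL+90]{CKLMS} I. Csisz\'ar, J. K\"orner, L. Lov\'asz, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. \emph{Combinatorica}, 10(1):27--40, 1990.

\bibitem[CS04]{CS} I. Csisz\'ar and P. Shields. Information theory and statistics: A tutorial. \emph{Foundations and Trends in Communications and Information Theory}, 1(4), 2004.

\bibitem[FKN94]{FKN} U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In \emph{STOC}, 1994.

\bibitem[GLS88]{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[HW26]{HW} J. Holmgren and K. Wu. Improved lower bounds for decomposable randomized encoding. arXiv:2609.18020, 2026.

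\bibitem[JKR18]{JKR} V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. arXiv:1808.07226, 2018.

\bibitem[LQTZ26]{LQTZ} Y. Liu, Y. Qiao, G. Tang, and C. Zhang. The planted tensor problem over finite fields: Algorithms and cryptography. arXiv:2609.31256, 2026.

\bibitem[MR17]{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.

\bibitem[NW94]{NW} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences}, 49(2):149--167, 1994.

\bibitem[Qua26]{QPSM} Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

\bibitem[RT12]{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

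\end{thebibliography}

\end{document}
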